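\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Cbiso}{\mathbb{C}_{\mathsf{BISO}}}
\newcommand{\Cperm}{\mathbb{C}_{\mathsf{Perm}}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\Mtds}{\widehat{M}_{\mathsf{tds}}}
\newcommand{\Mbar}{\overline{M}}
\newcommand{\Mtil}{\widetilde{M}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\sigmahat}{\widehat{\sigma}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\order}{\mathcal{O}}
\newcommand{\ordertil}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\osc}{\mathsf{osc}}
\DeclareMathOperator{\Poi}{\mathsf{Poi}}

\begin{document}

\begin{center}
{\bf\LARGE Sort Twice and Average: A Short Proof of the\\[4pt]
$n^{-3/4}$ Rate for Permutation-based Models}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
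\end{center}

\begin{abstract}
Mao, Pananjady and Wainwright proved that an $n\times n$ bivariate
isotonic matrix with shuffled rows and columns can be estimated from
noisy entries, in polynomial time, with mean squared error
$\ordertil(n^{-3/4})$. We give a short, self-contained proof of their
theorem, for all the dimensions, sample sizes and noise levels that it
covers. The proof is a bias-variance calculation for a histogram whose
cells come from two rounds of sorting. This estimator runs in linear
time and obeys a slightly better bound than the original one. A
separate elementary argument recovers the guarantee for the original
estimator as well.
\end{abstract}

\section{Introduction}

The winning probabilities in a tournament, or the success
probabilities of workers on tasks, are often modeled by a matrix that
becomes monotone in both directions once its rows and columns are put
in the right order~\cite{Cha15,SBGW17,SBW21}. Given about one noisy
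observation per entry, such an $n\times n$ matrix can be estimated with
mean squared error $\widetilde\Theta(n^{-1})$ if computation is
free~\cite{SBGW17}. Spectral methods and sorting by row sums achieve
$\ordertil(n^{-1/2})$~\cite{SBGW17,SBW19,CM19}. Mao, Pananjady and
Wainwright~\cite{MPW18} were the first to do better in polynomial time,
with the rate $\ordertil(n^{-3/4})$. This paper gives a simpler proof
of their theorem.

\paragraph{Related work.}
The estimator of~\cite{MPW18} bins the columns by their sums, merges
the small bins, and builds a directed graph on the rows from partial
row sums. It sorts this graph topologically, repeats the process on the
transpose, and finishes with a bivariate isotonic regression. The
analysis has two halves. The error of the permutations is bounded by
separate arguments for large and for merged bins, each split further by
parity. The error of the regression is bounded,
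following~\cite{SBGW17,CGS18}, by truncation, metric entropy, chaining
and the Klein--Rio inequality. The journal version~\cite{MPW20} extends
this approach to larger samples and sub-exponential noise.

Later work reaches faster rates with more elaborate algorithms. Liu and
Moitra~\cite{LM20} obtain $n^{-5/6+o(1)}$ from $n^{o(1)}$ observations
per entry, and Pilliat, Carpentier and Verzelen~\cite{PCV24} obtain
$\ordertil(n^{-5/6})$. Both refine a ranking over many rounds with the
help of spectral methods. See~\cite{GCV24} for the estimation of level
sets, and~\cite{CV25} for a survey. We know of no earlier proof of the
$n^{-3/4}$ rate that is simpler than the one in~\cite{MPW18,MPW20}.

Several of our ingredients are borrowed. Sorting by empirical sums and
then averaging over blocks appears in the work of Chan and
Airoldi~\cite{CA14} and of Pananjady et al.~\cite{PMMWC20}. The fact
that row sums determine the $\ell_1$ distances between rows underlies
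the analyses in~\cite{SBW19,CM19}. From~\cite{MPW18} we take the idea
of comparing rows on blocks of roughly sorted columns, and that of
pairing an $\ell_1$ bound with a bound on the oscillation within a
block (Lemmas~5 and~6 there).

\paragraph{Our contributions.}
We observe that the rate does not require a refined global order of
the rows or columns. We sort once, cut the matrix into a grid of equal
tiles, and then treat each tile on its own: rows with similar means are
grouped, as are columns, and the data are averaged over the resulting
cells. One number per tile, the spread of its row and column means,
controls both the bias and the number of cells. The sum of these
numbers over all tiles telescopes, and the theorem follows.

\paragraph{Main theorem (informal)}
{\it From $\Theta(n^2)$ Bernoulli observations of a permuted bivariate
isotonic matrix $M^*\in[0,1]^{n\times n}$, one can compute in time
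$\order(n^2)$ a histogram $\Mhat$ with}
\[
\E\Big[\frac1{n^2}\|\Mhat-M^*\|_F^2\Big]\le C\Big(\frac{\log n}{n}\Big)^{3/4}.
\]

The merging of bins, the comparison graph, the topological sort and the
isotonic regression all disappear, together with their analyses. The
only probabilistic tool is a Chernoff bound. Since Theorem~2
of~\cite{MPW18} is stated for a particular estimator, we also prove the
bound for that estimator, again without empirical process theory. This
second argument is not needed for the statement above.

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model, Section~\ref{sec:main} states
the results, and Section~\ref{sec:app} specializes them to Bernoulli
data. Sections~\ref{sec:lemmas} and~\ref{sec:proof1} contain the whole
proof of the main theorem. Section~\ref{sec:proof2} treats the original
estimator.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $a\lesssim b$ when $a\le Cb$ for a
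universal constant $C$. The oscillation of a vector is
$\osc(x)=\max_i x_i-\min_i x_i$. Row $i$ of a matrix $A$ is $A_i$, and
its restriction to a set $B$ of columns is $A_{i,B}$. The trace inner
product is $\langle\cdot,\cdot\rangle$.

\section{Background and problem setup}\label{sec:setup}

We work in the setting of~\cite{MPW18}. Throughout, $n_1\ge n_2$,
$n_1\ge2$ and $0<N\le n_1n_2$.

\subsection{Matrix models}

Let $\Cbiso$ consist of the matrices in $[0,1]^{n_1\times n_2}$ that
are nondecreasing in each index. For permutations $\pi$ and $\sigma$,
let $M(\pi,\sigma)$ have entries $M_{\pi(i),\sigma(j)}$, and put
\[
\Cbiso(\pi,\sigma)=\{M(\pi,\sigma):M\in\Cbiso\},\qquad
\Cperm=\bigcup_{\pi,\sigma}\Cbiso(\pi,\sigma).
\]
The unknown matrix $M^*$ lies in $\Cperm$. In every submatrix of $M^*$,
the rows are therefore totally ordered by entrywise comparison, and so
are the columns.

\subsection{Observation model}

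An observation consists of a uniformly random position $(i,j)$ and a
value $M^*_{i,j}+z$. Given the position, the noise satisfies
$\E e^{sz}\le e^{\zeta^2s^2/2}$ for all real $s$, where $\zeta$ is
known. A sample consists of $\Poi(N)$ independent observations, so it
hits each position independently with probability
\[
p=1-e^{-N/(n_1n_2)}\ \ge\ (1-e^{-1})\frac{N}{n_1n_2}\ \ge\ \frac{5N}{8n_1n_2}.
\]
Let $pY_{i,j}$ be the average of the values seen at $(i,j)$, or zero if
there are none. The matrix $W=Y-M^*$ then has independent, centered
entries.

As in the proofs of~\cite{MPW18}, we assume that three independent
copies $Y^{(1)},Y^{(2)},Y^{(3)}$ of $Y$ are available. They are
obtained by sending each observation to one of three subsamples at
random. This replaces $N$ by $N/3$ and affects only constants.
Appendix~\ref{app:poi} handles a fixed number of observations.

\section{Main results}\label{sec:main}

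The results are expressed through the quantities
\[
\kappa=\zeta+1,\qquad h=\frac{n_1n_2}{N}\log(n_1n_2),\qquad
\eps=16\kappa\sqrt{\frac h{n_2}}=16\kappa\sqrt{\frac{n_1\log(n_1n_2)}{N}} .
\]
Here $\eps$ is the accuracy to which the mean of a row can be
estimated. For a nonempty set $S$ of positions, let $\mu(S)$ be the
mean of $M^*$ over $S$. Let $\muhat(S)$ be the mean of $Y$ over $S$,
clipped to $[0,1]$, and write $\muhat_k(S)$ when $Y=Y^{(k)}$.

\subsection{A two-level histogram}

\paragraph{Algorithm 1 (sort twice and average)}
\begin{itemize}
\item Step 0: If $\eps>1$, return $\Mhat=0$. Otherwise set
$K=\lceil1/\eps\rceil$ and $\delta=2\sqrt\eps$.

\item Step 1: Sort the rows by $\muhat_1(\{i\}\times[n_2])$, and cut
the sorted list into $K$ consecutive \emph{bands} whose sizes differ by
at most one. Do the same for the columns. A \emph{tile} is the product
$I\times J$ of a row band and a column band.

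\item Step 2: In each tile $I\times J$, group the rows $i\in I$ by the
label $\lfloor\muhat_2(\{i\}\times J)/\delta\rfloor$, and the columns
$j\in J$ by the label $\lfloor\muhat_2(I\times\{j\})/\delta\rfloor$. A
\emph{cell} is the product of a row group and a column group of the
same tile.

\item Step 3: Return the matrix $\Mhat$ that equals $\muhat_3(S)$ on
each cell $S$.
\end{itemize}

\begin{theorem}\label{thm:main}
Algorithm~1 runs in time $\order(n_1n_2)$. For every $M^*\in\Cperm$,
with probability at least $1-5(n_1n_2)^{-3}$, its output satisfies
\[
\frac1{n_1n_2}\|\Mhat-M^*\|_F^2\ \lesssim\ \eps^{3/2}\ \lesssim\
\Big((\zeta^2\vee1)\,\frac{n_1\log n_1}{N}\Big)^{3/4}.
\]
\end{theorem}

For comparison, Theorem~2 of~\cite{MPW18} gives the bound
\begin{equation}\label{eq:old}
(\zeta^2\vee1)\Big[\Big(\frac{n_1\log n_1}{N}\Big)^{3/4}+\frac{n_1\log^2n_1}{N}\Big]
\end{equation}
with probability $1-9(n_1n_2)^{-3}$, in time $\order(n_1^2n_2^{1/2})$.
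Theorem~\ref{thm:main} is at least as strong in all three respects. Its
rate is a product of two factors: the means in an average tile are
spread over a range $\order(\eps)$, and Step~2 resolves them to within
$\order(\sqrt\eps)$.

\subsection{Two-dimensional sorting}

The histogram need not belong to $\Cperm$, whereas the estimator
of~\cite{MPW18} does. We restate the latter in our notation, with
$\theta(m)=16\kappa(\sqrt{hm}+h)$, $\tau=\theta(n_1)$ and
$\beta=\sqrt{hn_2}$.

\paragraph{Algorithm 2 (two-dimensional sorting, from~\cite{MPW18})}
\begin{itemize}
\item Step 1: Place the columns in $\lceil n_1/\tau\rceil$ bins
according to their sums in $Y^{(1)}$, with cut points
$\tau,2\tau,\dots$.\footnote{The number of bins is printed as
$\lceil n_2/\tau\rceil$ in~\cite{MPW18}. Column sums range over
$[0,n_1]$, and the proof there also needs the bins to cover this
range.} A bin with at least $\beta$ columns is a block. Merge
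consecutive runs of the remaining bins into blocks with sizes in
$[\beta/2,2\beta]$, or into one block if they hold fewer than $\beta/2$
columns in all.

\item Step 2: Draw an edge $u\to v$ between rows if
$\sum_{j\in B}(Y^{(2)}_{v,j}-Y^{(2)}_{u,j})>\theta(|B|)$ for some block
$B$ or for $B=[n_2]$. Choose a permutation $\pihat$ with
$\pihat(u)<\pihat(v)$ on every edge, or $\pihat=\id$ if there is none.

\item Step 3: Obtain $\sigmahat$ in the same way from the transposed
matrices, exchanging $n_1$ and $n_2$.

\item Step 4: Return the Euclidean projection $\Mtds$ of $Y^{(3)}$ onto
$\Cbiso(\pihat,\sigmahat)$.
\end{itemize}

\begin{theorem}\label{thm:tds}
For every $M^*\in\Cperm$, with probability at least
$1-8(n_1n_2)^{-3}$,
\[
\frac1{n_1n_2}\|\Mtds-M^*\|_F^2\lesssim(\zeta^2\vee1)\Big(\frac{n_1\log n_1}{N}\Big)^{3/4}.
\]
\end{theorem}

Thus the second term of~\eqref{eq:old} can be dropped for the original
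estimator too.

\section{Applications}\label{sec:app}

In crowd-labeling and in pairwise comparisons, the observed values are
Bernoulli, so Hoeffding's lemma allows $\zeta=1/2$. A strongly
stochastically transitive matrix, after a common reordering of its rows
and columns, increases in one index and decreases in the other.
Reversing one of the two orders shows that it belongs to $\Cperm$. Now
take $n_1=n_2=n$ and $N=\Theta(n^2)$ in Theorem~\ref{thm:main}. The
normalized error never exceeds one, so the failure event adds
$\order(n^{-6})$ to its expectation. This gives the informal theorem of
the introduction, and hence that of~\cite{MPW18}.

\section{Proofs}\label{sec:proofs}

Both estimators have entries in $[0,1]$, so both theorems are trivial
when $\eps>1$. Assume from now on that $\eps\le1$. Then
\begin{equation}\label{eq:params}
1\le K\eps\le2\qquad\text{and}\qquad
\eps^2n_2=256\kappa^2h\ge256\log(n_1n_2)\ge1 .
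\end{equation}
In particular $h\le n_2$ and $K\le n_2$. Hence, when
$n\in\{n_1,n_2\}$ indices are cut into $K$ bands, each band has between
$n/(2K)$ and $2n/K$ members.

\subsection{Some preliminary lemmas}\label{sec:lemmas}

The first lemma is a standard bound of Bernstein type.

\begin{lemma}\label{lem:noise}
{\rm(a)} For fixed $A\in[-1,1]^{n_1\times n_2}$ and $t>0$, with
probability at least $1-2e^{-t}$,
\[
|\langle A,W\rangle|\le\kappa\big(2\|A\|_F\sqrt{t/p}+t/p\big).
\]
{\rm(b)} Fix a partition of $[n_1]\times[n_2]$. With probability at
least $1-(n_1n_2)^{-3}$, every part $S$ satisfies
\[
\Big|\sum_{(i,j)\in S}W_{i,j}\Big|\le8\kappa\big(\sqrt{h|S|}+h\big)
\qquad\text{and}\qquad
|\muhat(S)-\mu(S)|\le\eps\sqrt{n_2/|S|}.
\]
\end{lemma}

\begin{proof}
(a) For $|s|\le1/\kappa$, the number $u=sM^*_{i,j}+\zeta^2s^2/2$
satisfies $|u|\le|s|(1+\zeta/2)\le1$. An average of independent
$\zeta$-sub-Gaussian variables is $\zeta$-sub-Gaussian, so
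\[
\E e^{spY_{i,j}}\le1+p(e^u-1)\le e^{p(u+u^2)}\le e^{spM^*_{i,j}+p\kappa^2s^2}.
\]
By independence,
$\E e^{sp\langle A,W\rangle}\le e^{p\kappa^2s^2\|A\|_F^2}$. For
$0<s\le1/\kappa$, Markov's inequality then gives
$|\langle A,W\rangle|\le t/(sp)+\kappa^2s\|A\|_F^2$ with probability at
least $1-2e^{-t}$. Choose $1/s=\kappa(1+\|A\|_F\sqrt{p/t})$.

(b) Apply (a) to the indicator of each of the at most $n_1n_2$ parts,
with $t=5\log(n_1n_2)$. Since $t/p\le8h$, a union bound gives the first
inequality. The second one reads
$|\muhat(S)-\mu(S)|\le16\kappa\sqrt{h/|S|}$. For $|S|\ge h$ it follows
from the first, because clipping can only reduce the error. For $|S|<h$
it holds because both means lie in $[0,1]$.
\end{proof}

The second lemma bounds the bias within a tile. For a matrix $A$ with
vector of row means $r$ and vector of column means $c$, define its
\emph{spread} as
\[
v(A)=\osc(r)+\osc(c).
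\]

\begin{lemma}\label{lem:bias}
Let $A$ be an $a\times b$ submatrix of $M^*$. Partition its rows into
groups within which the row means differ by at most $\eta$, and do
likewise for its columns. Let $\overline A$ be obtained by averaging
$A$ over each product of a row group and a column group. Then
\[
\|A-\overline A\|_F^2\le\ 2\eta\,ab\,v(A).
\]
\end{lemma}

\begin{proof}
The difference of two rows has constant sign. Also, every row attains
its maximum in the largest column and its minimum in the smallest one.
Hence
\begin{equation}\label{eq:identities}
\|A_i-A_k\|_1=b\,|r_i-r_k|\qquad\text{and}\qquad\sum_i\osc(A_i)=a\osc(c).
\end{equation}
Let $P$ and $Q$ be the orthogonal projections that average over row
groups and column groups, so that $\overline A=PAQ$. The first identity
and convexity give $\|A_i-(PA)_i\|_1\le b\eta$. Let $G$ be the constant
matrix whose entries equal the overall mean of $A$. Comparing both
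$A_i$ and $G_i$ with $r_i$ gives
$\|A_i-G_i\|_\infty\le\osc(A_i)+\osc(r)$. Since $A-PA$ is orthogonal to
both $PA$ and $G$, H\"older's inequality and the second identity yield
\[
\|A-PA\|_F^2=\langle A-PA,\,A-G\rangle
\le b\eta\sum_i\big(\osc(A_i)+\osc(r)\big)=\eta\,ab\,v(A).
\]
The same bound holds for $\|A-AQ\|_F^2$ by symmetry. Finally,
$A-PAQ$ is the orthogonal sum of $A-PA$ and $P(A-AQ)$, and $P$ is a
contraction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

The algorithm takes means over five partitions of the positions: the
rows and the columns in Step~1, the rows of tiles and the columns of
tiles in Step~2, and the cells in Step~3. Each partition is independent
of the sample used on it. So with probability at least
$1-5(n_1n_2)^{-3}$, Lemma~\ref{lem:noise}(b) holds for all five, and we
work on this event. The means in Step~1 are then accurate to within
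$\eps$. Those in Step~2 involve at least $n_2/(2K)$ positions, and are
accurate to within $\eps\sqrt{2K}\le\delta$.

Let $\Mbar$ equal $\mu(S)$ on each cell $S$. By orthogonality,
\begin{equation}\label{eq:pyth}
\|\Mhat-M^*\|_F^2=\|\Mbar-M^*\|_F^2+\|\Mhat-\Mbar\|_F^2 .
\end{equation}
We bound both terms through the spreads $v_T\in[0,2]$ of $M^*$ on the
tiles $T$.

\paragraph{Total spread.}
Fix a row band $I$, and let $i^+$ and $i^-$ index its largest and
smallest rows in $M^*$. In the tile $I\times J$, the row means have
oscillation $|J|^{-1}\sum_{j\in J}(M^*_{i^+,j}-M^*_{i^-,j})$. Since
$|J|\ge n_2/(2K)$, the sum of these oscillations over $J$ is at most
\[
2K\big[\mu(\{i^+\}\times[n_2])-\mu(\{i^-\}\times[n_2])\big]\le2K(\ell_I+2\eps),
\]
where $\ell_I$ is the oscillation of the Step~1 means over $I$. The
bands are consecutive pieces of a sorted list of numbers in $[0,1]$, so
$\sum_I\ell_I\le1$. Summing over $I$ therefore gives at most
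$2K(1+2K\eps)\le10K$. The same holds for the column means, and so
\begin{equation}\label{eq:spread}
\sum_Tv_T\le20K .
\end{equation}

\paragraph{Bias.}
Two rows, or two columns, of a tile that share a label have true means
within $3\delta$ of each other. Lemma~\ref{lem:bias} and
inequality~\eqref{eq:spread} give
\[
\|\Mbar-M^*\|_F^2\le6\delta\sum_T|T|\,v_T
\le6\delta\cdot\frac{4n_1n_2}{K^2}\cdot20K\le960\,\eps^{3/2}n_1n_2 .
\]

\paragraph{Variance.}
The estimated row means of a tile $T$ lie in an interval of length
$v_T+2\delta$, so they produce at most $v_T/\delta+4$ labels. The same
holds for the columns. As $v_T\le2$ and $\delta^2=4\eps\ge4/K$, the
number of cells in $T$ is at most
\[
(v_T/\delta+4)^2\le2v_T^2/\delta^2+32\le Kv_T+32 .
\]
By~\eqref{eq:spread}, there are at most $52K^2$ cells in all. Each cell
$S$ contributes $|S|(\muhat_3(S)-\mu(S))^2\le\eps^2n_2$ to the last
term of~\eqref{eq:pyth}. Using~\eqref{eq:params}, we obtain
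\[
\|\Mhat-\Mbar\|_F^2\le52K^2\eps^2n_2\le208\,n_2\le208\,\eps^2n_1n_2 .
\]
Since $\eps\le1$, the two terms of~\eqref{eq:pyth} add up to at most
$1168\,\eps^{3/2}n_1n_2$.

\paragraph{Running time.}
Each position enters five means. Sorting the means and the labels takes
time $\order(Kn_1\log n_1)$, and $K\log n_1\le K\eps^2n_2\le2n_2$
by~\eqref{eq:params}. \qed

\subsection{Proof of Theorem~\ref{thm:tds}}\label{sec:proof2}

Relabel the rows and columns so that $M^*\in\Cbiso$, and set
$\Mtil=M^*(\pihat,\sigmahat)$. We first bound $\|\Mtil-M^*\|_F$. This
part follows~\cite{MPW18}, except that the telescoping used
for~\eqref{eq:spread} replaces both parity arguments. We then bound the
error of the projection by a union bound, in place of chaining.

\subsubsection{Error of the permutations}

By three applications of Lemma~\ref{lem:noise}(b), we may assume that
every column sum in Step~1, and every full or partial row sum in
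Step~2, is within $\theta(m)/2$ of its mean, where $m$ is its number of
terms.

Let $B$ be a block or $[n_2]$. The sums $a_i=\sum_{j\in B}M^*_{i,j}$
are nondecreasing in $i$. An edge $u\to v$ created by $B$ forces
$a_u<a_v$, and hence $u<v$, so the graph is acyclic. Conversely,
$a_v-a_u>2\theta(|B|)$ forces the edge $u\to v$. It follows that
$|a_k-a_i|\le2\theta(|B|)$ for $k=\pihat(i)$. Otherwise $\pihat$ would
place either all of the rows $1,\dots,k$ strictly before $i$, or all of
the rows $k,\dots,n_1$ strictly after $i$, and both contradict
$\pihat(i)=k$. Each row of $D=M^*(\pihat,\id)-M^*$ has constant sign,
so
\begin{equation}\label{eq:l1}
\|D_{i,B}\|_1\le\min\{2\theta(|B|),\,|B|\}\le64\kappa\sqrt{h|B|}.
\end{equation}
In particular, $\|D_i\|_1\le64\kappa\beta$. Comparing the entries of
$D_{i,B}$ with their mean gives
\[
\|D_{i,B}\|_\infty\le\osc(M^*_{i,B})+\osc(M^*_{\pihat(i),B})+\|D_{i,B}\|_1/|B| .
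\]
By~\eqref{eq:identities}, each of the first two terms sums over $i$ to
$w_B$, the oscillation of the true column sums on $B$. Let
$\mathcal B$ be the set of blocks of size at least $\beta/2$. For these
blocks, multiply the last two displays. There is at most one other
block, and for it we use~\eqref{eq:l1} with $\|D_{i,B}\|_\infty\le1$.
Summing over rows and blocks, and using $\|D_i\|_1\le64\kappa\beta$, we
get
\begin{equation}\label{eq:D}
\|D\|_F^2\lesssim\kappa\sqrt h\sum_{B\in\mathcal B}\sqrt{|B|}\,w_B+\kappa^2n_1\sqrt{h\beta}.
\end{equation}

Now $w_B\le\ell_B+\tau$, where $\ell_B$ is the oscillation on $B$ of
the empirical column sums clipped to $[0,n_1]$. An unmerged block has
$\ell_B\le\tau$. The merged blocks have size at most $2\beta$, and
their $\ell_B$ sum to at most $n_1$, because they occupy successive
stretches of a sorted list. Therefore
\[
\sum_{B\in\mathcal B}\sqrt{|B|}\,w_B
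\le2\tau\sum_{B\in\mathcal B}\sqrt{|B|}+n_1\sqrt{2\beta}
\le2\tau n_2\sqrt{2/\beta}+n_1\sqrt{2\beta}.
\]
Substituting this into~\eqref{eq:D}, with $\tau\le32\kappa\sqrt{hn_1}$
and $\beta=\sqrt{hn_2}$, gives
\[
\frac{\|D\|_F^2}{n_1n_2}\lesssim\kappa^2h^{3/4}\big(n_1^{-1/2}n_2^{-1/4}+n_2^{-3/4}\big).
\]
This argument used $h\le\min\{n_1,n_2\}$ but not $n_1\ge n_2$. After
three more applications of Lemma~\ref{lem:noise}(b), it thus bounds the
error of $\sigmahat$ as well, with $n_1$ and $n_2$ exchanged. The
triangle inequality yields
\begin{equation}\label{eq:perm}
\|\Mtil-M^*\|_F^2\lesssim\kappa^2(h/n_2)^{3/4}\,n_1n_2 .
\end{equation}

\subsubsection{Error of the projection}

Condition on $(\pihat,\sigmahat)$, and write
$\mathbb C=\Cbiso(\pihat,\sigmahat)$, $W=Y^{(3)}-M^*$ and
$\Delta=\Mtds-\Mtil$. Cut the rows and the columns into $K$ bands each,
along the orders $\pihat$ and $\sigmahat$, and let $\Pi$ average a
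matrix over the resulting tiles. The set $\mathbb C$ is convex and
contains $\Mtil$, so the optimality of the projection gives
\begin{equation}\label{eq:basic}
\|\Delta\|_F^2\le\langle Y^{(3)}-\Mtil,\Delta\rangle
\le\big(\|M^*-\Mtil\|_F+\|\Pi W\|_F\big)\|\Delta\|_F+\langle W,\Delta-\Pi\Delta\rangle .
\end{equation}
Every tile has at least $n_1n_2/(4K^2)\ge h$ positions. The first
inequality of Lemma~\ref{lem:noise}(b) and the
bounds~\eqref{eq:params} then give
$\|\Pi W\|_F^2\le K^2\eps^2n_2\le4\eps^2n_1n_2$.

For the last term of~\eqref{eq:basic}, we use the standard
decomposition of a monotone matrix into level sets. The binary matrices
$U\in\mathbb C$ correspond to monotone lattice paths, so there are at
most $4^{n_1}$ of them. By monotonicity, each is nonconstant on at most
one tile in each of the $2K-1$ diagonals of the grid. Hence
$\|U-\Pi U\|_F^2\le2K\cdot4n_1n_2/K^2\le8\eps n_1n_2$. Apply
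Lemma~\ref{lem:noise}(a) with $t=5n_1\log(n_1n_2)$, for which
$\kappa^2t/p\le\eps^2n_1n_2/32$. Outside an event of probability
$2\cdot4^{n_1}e^{-t}\le(n_1n_2)^{-3}$, we get
\[
|\langle W,U-\Pi U\rangle|\le2\eps^{3/2}n_1n_2
\qquad\text{for all binary }U\in\mathbb C .
\]
Every $M\in\mathbb C$ is an average
$M=\int_0^1\mathbf 1\{M>u\}\,du$ of such matrices, so the same bound
holds for $\Mtds$ and for $\Mtil$. The last term of~\eqref{eq:basic} is
therefore at most $4\eps^{3/2}n_1n_2$. Solving~\eqref{eq:basic} for
$\|\Delta\|_F$ and using the triangle inequality, we conclude that
\[
\|\Mtds-M^*\|_F^2\lesssim\|\Mtil-M^*\|_F^2+\eps^{3/2}n_1n_2 .
\]
Together with~\eqref{eq:perm}, this is the claimed bound. We have
excluded eight events, each of probability at most $(n_1n_2)^{-3}$.
\qed

\section{Discussion}

The $n^{-3/4}$ rate follows from the telescoping
bound~\eqref{eq:spread} and an application of H\"older's inequality
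inside each tile. It is not the fastest rate known in polynomial time,
and our argument leaves two questions open:
\begin{itemize}
\item In Algorithm~1, the variance term is $\order(\eps^2)$ while the
bias term is $\order(\eps^{3/2})$. Can a better choice of cells reach
the rate $\ordertil(n^{-5/6})$ of~\cite{PCV24} with a comparably short
proof?
\item Does Theorem~\ref{thm:main} remain true when all three steps use
the same sample?
\end{itemize}

\appendix

\section{Poissonization reduction}\label{app:poi}

Suppose that exactly $m\le n_1n_2$ observations are given. Set $N=m/6$,
and draw three independent $\Poi(N)$ sample sizes. If their total $Z$
is at most $m$, form the three samples from the first $Z$ observations;
otherwise return the zero matrix. This procedure can be coupled with
the Poisson model so that the two agree unless $Z>m$, and
\[
\Pr\{Z>m\}\le2^{-m}\,\E\,2^Z=2^{-m}e^{m/2}\le e^{-N}.
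\]
In the nontrivial case $\eps\le1$, we have $N\ge256\log(n_1n_2)$. Both
theorems therefore hold for a fixed sample size, with the failure
probability increased by at most $(n_1n_2)^{-3}$.

\end{document}
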